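# Vote-DC for Statistical Tasks: Deterministic Privacy is Differential Privacy with Few Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

The median divide-and-conquer (Med-DC) estimator uses no randomness, yet with high probability no replacement of a record changes its output. This guarantee, called weak privacy, was established for two sign recovery problems with a signal gap. We determine which statistical tasks admit it. A differentially private algorithm with $n$ records and $b$ random bits, on an arbitrary data domain, can be replaced by a deterministic algorithm with $\widetilde O(n(n+b)k^2/\gamma^2)$ records. Under every distribution, its output withstands all replacements of $k$ records with probability $1-\gamma$. Accuracy is preserved, subject to a necessary condition on nearly constant populations. Conversely, a weakly private deterministic algorithm with $N$ records yields a differentially private one with $\widetilde O(N)$ records and $O(\gamma^2N/k^2+\log(1/\delta))$ random bits. The two notions are thus polynomially equivalent once random bits are counted along with records. A sign recovery problem shows that the bits must be counted, and that our bound is optimal up to logarithms whenever $b\ge n$.

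## 1 Introduction

Privacy-preserving methods almost always inject randomness into their output. For the standard definition of privacy this cannot be avoided. Let $\mathcal X$ be the data universe, and let $\mathcal D_k(\mathbb X)$ be the set of datasets that differ from $\mathbb X$ in at most $k$ records.

**Definition 1.** *(Differential privacy, Dwork et al. (2006)) A randomized algorithm $\mathcal M:\mathcal X^n\to\Theta$ is $(\epsilon,\delta)$-differentially private (DP) if, for all $\mathbb X$, all $\mathbb X'\in\mathcal D_1(\mathbb X)$ and all $U\subseteq\Theta$,*
$$\mathbb P\{\mathcal M(\mathbb X)\in U\}\le e^\epsilon\,\mathbb P\{\mathcal M(\mathbb X')\in U\}+\delta .$$
*It uses $b$ coins if it has the form $\mathcal M(\mathbb X;r)$ with $r$ uniform on $\{0,1\}^b$.*

The Med-DC paper (Anonymous) argues that the randomness of the sample can take the place of these coins. Its guarantee has the following form.

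**Definition 2.** *(Weak privacy) A deterministic algorithm $Q:\mathcal X^N\to\Theta$ is $k$-stable at $\mathbb X$ if it is constant on $\mathcal D_k(\mathbb X)$. It is $(k,\gamma)$-weakly private under $P$ if it is $k$-stable at $\mathbb X\sim P^N$ with probability at least $1-\gamma$.*

At a $k$-stable dataset, an observer who knows all but $k$ records could have computed the output, and so learns nothing from it about the remaining ones.

For Med-DC, a gap between zero and nonzero coefficients gives one sign vector probability close to one. A vote among machines is then stable, as in Thakurta & Smith (2013). Most tasks have no such dominant answer. Real parameters have to be rounded, signals may lie at the threshold, and exponentially many answers may be equally good. The general question behind the Med-DC paper is how much of private statistics can be done deterministically.

Earlier work treats related questions. Noiseless and distributional privacy (Bhaskar et al., 2011; Bassily et al., 2013; Liu et al., 2020) also draw on the randomness of the data, with results for particular statistics such as sums, histograms and voting rules. Bun et al. (2023) turn DP algorithms with finitely many outputs into replicable ones, but these need a shared random string that grows with the output space. Canonne et al. (2025) and Ghentiyala et al. (2026) reduce the coins needed for counting and linear queries. The closest work is Hopkins & Moran (2025), who relate the coins of a DP algorithm to the probability that a deterministic algorithm repeats its output on a fresh sample. Their conversions increase the sample size by a factor exponential in the number of coins.

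We answer the question for general tasks. A *task* consists of a family $\mathcal P$ of distributions and a set $\mathcal G(P)\subseteq\Theta$ of correct answers for each $P\in\mathcal P$. The *error* of an algorithm is the supremum over $\mathcal P$ of its probability of an incorrect answer. Our method, Vote-DC, and its analysis give the following results.

- **Universal derandomization.** Every DP algorithm with finitely many coins and small $\delta$ has a weakly private deterministic counterpart. The cost is polynomial and does not depend on the sizes of $\mathcal X$ and $\Theta$. Privacy needs no signal gap or other assumption on $P$.
- **A converse.** Every weakly private deterministic algorithm has a DP counterpart with few coins. This determines the deterministic sample complexity up to a square, and up to a logarithm in Gaussian models.
- **Optimality.** The square is necessary, as is the factor $k^2/\gamma^2$. No bound in terms of the DP sample size alone is possible.
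- **Strict privacy with one coin.** At polynomial cost, all the coins of a DP algorithm can be replaced by one biased coin that only decides whether to answer.

These results concern sample size. The general algorithms take exponential time.

**Notations.** The space $\mathcal X$ is standard Borel, so we may identify it with a Borel subset of $\mathbb R$ and compare records. The set $\Theta$ is countable and contains an abstention symbol $\perp$. We call its elements *labels*. Deterministic algorithms are Borel, so their sets of stable datasets are universally measurable. We write $\tau(P)=\mathbb P(X_1\ne X_2)$ for independent $X_1,X_2\sim P$. Distances between laws are in total variation. Unless stated otherwise, $C,c>0$ are absolute constants that may change from line to line.

## 2 From Differential Privacy to Deterministic Privacy

### 2.1 Vote based Divide-and-Conquer

Let $\mathcal M$ use $n$ records and $b$ coins. Take $m$ machines with $n$ records each, and let *cell* $(i,j)$ hold the $i$-th record $X_{i,j}$ of machine $j$. A *ballot* is a pair
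$$\omega=(t,r)\in\Omega=\{1,\dots,m\}^n\times\{0,1\}^b,\qquad K=|\Omega|=m^n2^b.$$
It *reads* the cells $(i,t_i)$ and *votes* for $\mathcal M(X_{1,t_1},\dots,X_{n,t_n};r)$.

Let $\mathcal R$ be the family of sets of at most $2k$ cells. For $R\in\mathcal R$, let $\Omega_y^R$ be the set of ballots that vote for $y$ and read no cell of $R$. Put
$$w_y^R=\frac{|\Omega_y^R|}{K},\qquad q_y^R=\frac{w_y^R}{1+w_y^R},\qquad w_y=w_y^\emptyset .$$
A label $y$ is *$R$-eligible* if $\Omega_y^R$ is nonempty and no cell is read by more than a fraction $8/m$ of its ballots.

For each $R$ we hold an election with $T$ rounds. A *score table* assigns a real number $h_\omega$ to each ballot in each round. In a given round, an $R$-eligible label *passes* if
$$|\Omega_y^R|^{-1/2}\sum_{\omega\in\Omega_y^R}h_\omega\ \ge\ z(q_y^R),\tag{1}$$
where $z(q)$ is the upper $q$-quantile of $\mathcal N(0,1)$. Other labels do not pass. The winner $W(R)$ is the passing label in the first round where exactly one label passes. If there is no such round, $W(R)=\perp$. Note that $W(R)$ does not depend on the records in $R$.

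Algorithm 1 also uses a map $\sigma$ on $\{0,1\}^J$ and one score table for each value of $\sigma$. These are fixed in advance and depend only on $n,b,k,\gamma$. Appendix B specifies them and all the sizes.

---

**Algorithm 1** Vote divide-and-conquer (Vote-DC).

**Input:** A dataset $\mathbb X$, the algorithm $\mathcal M$, and a deterministic, possibly non-private algorithm $\mathcal A_0:\mathcal X^n\to\Theta$.

1. Split the records into three parts: $N_0$ pairs, $J$ groups of $\ell$ pairs, and $m$ machines.
2. If at most $N_0/(4n)$ pairs in the first part are unequal, return $\mathcal A_0(a,\dots,a)$. Here $a$ is the most frequent record of that part, with ties broken by order.
3. Set $\xi_j=1$ if group $j$ has an unequal pair and its first such pair is increasing. Otherwise set $\xi_j=0$.
4. Using the score table of $\sigma(\xi)$, compute $W(R)$ for all $R\in\mathcal R$.
5. Return $y$ if there is a set $R$ with $|R|\le k$ such that $W(R')=y$ for all $R'\in\mathcal R$ containing $R$. Otherwise return $\perp$.

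**Output:** The returned label $\hat Q(\mathbb X)$.

---

Step 5 is unambiguous, because the union of two such sets $R$ belongs to $\mathcal R$.

### 2.2 Intuition Behind Vote-DC

**Accuracy.** A uniformly random ballot votes with the same law as $\mathcal M$. The most popular label can still be wrong, since the correct mass may be spread over many labels. The election therefore samples a label with probability close to $w_y$.

**Weak Privacy.** Differential privacy prevents the ballots of a typical label from depending heavily on one cell. Deleting a few cells removes a small fraction of them and barely moves the statistic in (1). Step 5 turns stability under deletion into stability under replacement.

**Connection with Correlated Sampling.** The usual way to sample consistently attaches a random number to every possible label (Ghazi et al., 2021; Bun et al., 2023). With infinitely many labels this needs an infinite seed, whereas a sample yields only finitely many stable bits (Proposition 1). Our main idea is to attach the random numbers to ballots. The election then sees only the partition of $\Omega$ by equal votes. There are at most $K^K$ partitions, so the argument of Newman (1991) reduces the seed to $O(\log(K/\gamma))$ bits.

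The Gaussian threshold in (1) is borrowed from vector rounding (Karger et al., 1998). Step 3 is the device of von Neumann (1951). The map $\sigma$ comes from random ball carving, as in Călinescu et al. (2001).

### 2.3 Theory of Vote-DC

**Theorem 1.** *(Derandomization) Let $n\ge2$, $b\ge0$, $k\ge1$ and $\gamma\in(0,1/2)$. For a sufficiently large $C$, put*
$$L=\log\frac{(n+b)k}{\gamma},\qquad N=\Big\lceil C\,n(n+b)\frac{k^2}{\gamma^2}L^2\Big\rceil .$$
*Let $\mathcal M$ be $(1,\delta)$-DP with $n$ records, $b$ coins and $\delta\le\gamma/N$. Then Algorithm 1 defines a deterministic $\hat Q:\mathcal X^N\to\Theta$ with the following properties.*

*(a) It is $(k,\gamma)$-weakly private under every distribution on $\mathcal X$.*

*(b) If $\tau(P)\ge1/(2n)$, the output laws of $\hat Q$ and $\mathcal M$ under $P$ are within $\gamma$.*

*(c) If $\mathcal M$ solves a task with error $\beta$ and $\mathcal A_0$ solves it with error below $1/2$, then $\hat Q$ solves it with error at most $\beta+\gamma$.*

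The condition on $\mathcal A_0$ asks only that the task be solvable deterministically without privacy. By (b), it matters only for nearly constant populations, whose samples may contain no randomness at all.

The number of coins is at most the running time of $\mathcal M$. Also, a mechanism with at most $M$ possible outputs on each dataset can be run with $\lceil\log_2(M/\delta)\rceil$ coins. Indeed, rounding its probabilities moves each output law by at most $\delta$ and leaves it $(1,5\delta)$-DP. In particular, Theorem 1 applies to every DP sign estimator with small enough $\delta$, and gives weak privacy without the signal gap of Med-DC.

Continuous models admit a better bound. A *pivot* for $\mathcal P$ is a Borel map $\psi:\mathcal X^3\to[0,1]$ whose value is uniform under $P^3$ for every $P\in\mathcal P$. A pivot exists whenever one coordinate $Z$ of a record is nondegenerate Gaussian with unknown mean and variance, since $(Z_1-Z_2)/(Z_1-Z_3)$ then has a fixed continuous law. This covers Gaussian mean estimation and regression with Gaussian design.

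**Theorem 2.** *(Models with a pivot) Suppose $\mathcal P$ has a pivot. Let $n,b,k,\gamma$ be as above, and put*
$$N=\Big\lceil C\Big(n\log\frac k\gamma+b\Big)\frac{k^2}{\gamma^2}\Big\rceil .$$
*Let $\mathcal M$ be $(1,\gamma/N)$-DP with $n$ records and $b$ coins. There is a deterministic algorithm with $N$ records which, under every $P\in\mathcal P$, is $(k,\gamma)$-weakly private and has an output law within $\gamma$ of that of $\mathcal M$.*

For fixed $k$ and $\gamma$ this is $N=O(n+b)$, so each coin costs a constant number of records.

## 3 From Deterministic Privacy to Differential Privacy

### 3.1 The Entropy of a Stable Output

One real-valued record can contain infinitely many random bits. The next result shows that a stable output carries only about $\gamma^2\tau(P)N/k^2$ of them.

**Proposition 1.** *(Entropy bound) Let $Q:\mathcal X^N\to\Theta$ be $(k,\gamma)$-weakly private under $P$. Let $\nu_y^\circ$ be the probability that $Q$ is $k$-stable at $\mathbb X$ and outputs $y$. If $24\gamma\le\eta<1$ and*
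$$H\ge\max\Big\{2,\ \frac{576\,\gamma^2\,\tau(P)N}{\eta^2k^2}\Big\},$$
*then the set $\Lambda=\{y:\nu_y^\circ\ge e^{-H}\}$ satisfies $\sum_{y\in\Lambda}\nu_y^\circ\ge1-\eta$.*

### 3.2 Theory of the Equivalence

**Theorem 3.** *(Converse) Let $Q:\mathcal X^N\to\Theta$ be deterministic. Let $120\gamma\le\eta<1$, $\epsilon\in(0,1]$ and $0<\delta\le\min\{\eta,1/2\}$. There is an $(\epsilon,\delta)$-DP algorithm with at most*
$$\frac{CN\log(1/\delta)}{\epsilon\eta}\ \text{ records}\qquad\text{and}\qquad C\Big(\frac{\gamma^2N}{\eta^2k^2}+\log\frac1\delta\Big)\ \text{ coins}$$
*whose output law is within $\eta$ of that of $Q$, under every $P$ for which $Q$ is $(k,\gamma)$-weakly private.*

The proof combines correlated sampling with a deletion-only stability test in the style of Kohli & Laskowski (2023). What matters here is the coin count, which comes from Proposition 1 and makes the two directions meet.

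To state the equivalence, fix $\gamma\in(0,1/120)$ and a large constant $S_0$ depending on $\gamma$. For a given task, let $N^*(\beta)$ be the least sample size of a deterministic algorithm that has error at most $\beta$ and is $(1,\gamma)$-weakly private on $\mathcal P$. Let $S^*(\beta)$ be the least $S\ge S_0$ for which $S$ records suffice for both of the following:

- a $(1,S^{-3})$-DP algorithm with $S$ coins and error at most $\beta$;
- a deterministic algorithm, private or not, with error below $1/2$.

**Corollary 1.** *(Characterization) For every task and every $\beta<1/2$,*
$$S^*(\beta+120\gamma)\le C_\gamma N^*(\beta)\log\big(2N^*(\beta)\big),\qquad N^*(\beta+\gamma)\le C_\gamma S^*(\beta)^2\log^2S^*(\beta),$$
*where $C_\gamma$ depends only on $\gamma$. If $\mathcal P$ has a pivot, then $N^*(\beta+\gamma)\le C_\gamma S^*(\beta)$.*

The second requirement in the definition of $S^*$ can be dropped if $\tau(P)\ge1/4$ throughout $\mathcal P$.

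The Med-DC paper suggests obtaining strict privacy by adding the propose-test-release step of Dwork & Lei (2009) to a stable estimator. Theorem 1 shows that, up to a polynomial loss, this recipe covers all DP algorithms with boundedly many coins.

**Corollary 2.** *(One coin) Let $\epsilon',\delta'\in(0,1)$. Assume the hypotheses of Theorem 1(c) with $k=\lceil(2/\epsilon')\log(1/\delta')\rceil$. The task has an $(\epsilon',\delta')$-DP algorithm with $N$ records and error at most $\beta+2\gamma+\delta'$ that tosses a single biased coin and outputs either $\hat Q(\mathbb X)$ or $\perp$.*

## 4 Optimality for Sign Recovery

Consider the problem of reporting just one correct sign. Each record is drawn from $\mathcal N(\boldsymbol\mu,\boldsymbol I_p)$ with probability $\pi\in(0,1]$. Otherwise it is missing and recorded as $\boldsymbol 0$. The mean satisfies $|\mu_l|\ge1$ for all but at most $p/100$ coordinates. A correct answer is any pair $(l,\operatorname{sgn}\mu_l)$ with $\mu_l\ne0$.

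**Theorem 4.** *(Lower bound) Let $p\ge2^{18}$ be a power of two.*

*(a) With $n=\lceil C/\pi\rceil$ records, the task has a $(1,0)$-DP algorithm with $b=\log_2p+10$ coins and error at most $1/50$. It also has a deterministic non-private algorithm with error below $1/2$.*

*(b) Let $\gamma\le1/100$. Every deterministic algorithm with error at most $1/2$ that is $(k,\gamma)$-weakly private on this model needs*
$$N\ \ge\ c\,\frac{k^2\log p}{\pi\gamma^2}\ \asymp\ \frac{nbk^2}{\gamma^2}.$$

For $\pi=1$, pure differential privacy needs a constant number of records, while deterministic weak privacy needs order $k^2\log p/\gamma^2$. Theorem 2 attains this order, with error $1/50+\gamma$, whenever $k/\gamma\le p$. The "weak" notion can therefore be arbitrarily more expensive than the strict one.

For general $\pi$, the bound matches Theorem 1 up to $L^2$ whenever $b\ge n$. Taking $\pi=1/\log p$ shows that the square in Corollary 1 is necessary. We do not know whether the term $n^2$ in Theorem 1 is needed when $b\ll n$.

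## References

Anonymous. Median DC for sign recovery: Privacy can be achieved by deterministic algorithms. Manuscript under double-blind review.

R. Bassily, A. Groce, J. Katz, and A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. In *FOCS*, 2013.

R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. In *ASIACRYPT*, 2011.

A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak. Borsuk-Ulam and replicable learning of large-margin halfspaces. arXiv preprint, 2025.

M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In *STOC*, 2023.

G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *SODA*, 2001.

C. Canonne, F. Su, and S. Vadhan. The randomness complexity of differential privacy. In *ITCS*, 2025.

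Z. Chase, B. Chornomaz, S. Moran, and A. Yehudayoff. Local Borsuk-Ulam, stability, and replicability. In *STOC*, 2024.

C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

K. Fan. A generalization of Tucker's combinatorial lemma with topological applications. *Annals of Mathematics*, 56, 1952.

D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

B. Ghazi, R. Kumar, and P. Manurangsi. User-level differentially private learning via correlated sampling. In *NeurIPS*, 2021.

S. Ghentiyala, P. Kamath, R. Kumar, and P. Manurangsi. Overcoming the randomness-utility trade-off in answering differentially private linear queries. arXiv:2609.02880, 2026.

M. Hopkins and S. Moran. The role of randomness in stability. arXiv:2502.08007, 2025.

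D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. *Journal of the ACM*, 45, 1998.

N. Kohli and P. Laskowski. Differential privacy for black-box statistical analyses. *Proceedings on Privacy Enhancing Technologies*, 2023.

A. Liu, Y. Lu, L. Xia, and V. Zikas. How private are commonly-used voting rules? In *UAI*, 2020.

I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39, 1991.

G. Petridis. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica*, 32, 2012.

A. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. In *COLT*, 2013.

J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 12, 1951.

## A Technical Lemmas

**Lemma 1.** *(Freedman (1975)) Suppose a martingale starts at $0$, has increments bounded by $1$ in absolute value, and has total conditional variance at most $V$. Its final value is at most $-x<0$ with probability at most $\exp\{-x^2/(2V+2x/3)\}$.*

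**Lemma 2.** *(Petridis (2012)) Let $E,D$ be finite nonempty subsets of an abelian group, and put $\kappa=|E+D|/|E|$. If $|E'+D|\ge\kappa|E'|$ for all $E'\subseteq E$, then $|E+jD|\le\kappa^j|E|$ for all $j\ge1$. Here $jD$ is the $j$-fold sumset.*

**Lemma 3.** *(Fan (1952)) Let finitely many open sets $U_1,U_2,\dots$ cover the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, none containing an antipodal pair. Then there are a point $u$ and indices $i_1<\dots<i_{d+1}$ with $(-1)^ju\in U_{i_j}$ for all $j$. In particular, some point lies in at least $(d+1)/2$ of the sets.*

The next two lemmas use the notation of Section 2.1. Call $y$ *safe* if $\Omega_y^\emptyset$ is nonempty and no cell is read by more than a fraction $4/m$ of its ballots. The *unsafe weight* is the sum of $w_y$ over all other labels.

**Lemma 4.** *Let $\alpha=16k/m\le1/4$. The following hold for every choice of the records.*

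*(a) If $\mathcal M$ is $(1,\delta)$-DP, the unsafe weight is at most $nm\delta$.*

*(b) A safe label is $R$-eligible for every $R\in\mathcal R$.*

*(c) If $y$ is eligible for both $R,R'\in\mathcal R$, then $|\Omega_y^R\cap\Omega_y^{R'}|\ge(1-\alpha)\max\{|\Omega_y^R|,|\Omega_y^{R'}|\}$. Consequently $|\log(q_y^R/q_y^{R'})|\le2\alpha$.*

*Proof.* (a) Fix a cell $(i,j)$, and let $w'$ be the law of the vote of a uniform ballot reading it. Resampling $t_i$ gives a uniform ballot and changes at most one input of $\mathcal M$. Hence $w'(U)\le e\,w(U)+\delta$ for all $U$.

The cell is read by a fraction $w'_y/(mw_y)$ of $\Omega_y^\emptyset$. So the labels it makes unsafe form the set $U=\{y:w'_y>4w_y\}$. This set satisfies $(4-e)w(U)\le\delta$, and thus $w(U)\le\delta$. Now sum over the cells.

(b) Deleting $R$ removes at most a fraction $8k/m\le1/2$ of the ballots of $y$. The fraction reading any cell therefore at most doubles.

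(c) The intersection arises from $\Omega_y^R$ by removing the ballots that read a cell of $R'$. These form a fraction at most $2k\cdot8/m=\alpha$. The same holds with $R$ and $R'$ exchanged. The last claim follows because $\log\frac{w}{1+w}$ is $1$-Lipschitz in $\log w$. □

Call a label *split* in a round if, among the sets $R\in\mathcal R$ for which it is eligible, it passes for one and fails for another.

**Lemma 5.** *Fix a partition of $\Omega$ with unsafe weight at most $\gamma\le1/2$, and let $T=\lceil6\log(1/\gamma)\rceil$. Suppose the tests are random and independent across labels and rounds. Suppose that in each round an $R$-eligible label $y$ passes with probability $q_y^R$, and that each $y$ is split with probability at most $\kappa w_y$. Then:*

*(a) the law of $W(\emptyset)$ is within $2\gamma$ of $w$;*

*(b) all the elections $R\in\mathcal R$ have the same outcome, except with probability $6(\kappa+\gamma)$.*

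*Proof.* Take $R=\emptyset$. An eligible label $y$ is the only one to pass in a round with probability $w_y/\prod_{y'}(1+w_{y'})$, where the product is over eligible labels. These labels have total weight at least $1-\gamma$. So each round decides the election with probability at least $1/(2e)>1/6$. Given a decision, the winner has law $w$ conditioned on eligibility. Since $(5/6)^T\le\gamma$, part (a) follows.

For each label that is eligible for some set, fix such a set $R_y$. Call a round *clean* if no label is split and no unsafe label $y$ passes for $R_y$. Since $q_y^{R_y}\le w_y$, a round is unclean with probability at most $\kappa+\gamma$.

In a clean round, unsafe labels pass for no $R$. By Lemma 4(b), each safe label passes for all $R$ or for none. Hence all elections agree if every round reached by the election for $\emptyset$ is clean. That election reaches round $j$ with probability at most $(5/6)^{j-1}$, independently of the tests in that round. Summing over $j$ proves (b). □

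**Lemma 6.** *Let $\alpha\le1/4$, and let $G_0,\dots,G_M$ be jointly Gaussian standard variables with $\operatorname{Cov}(G_0,G_j)\ge1-\alpha$. Let $q_j\in(0,1/2]$ satisfy $|\log(q_j/q_0)|\le2\alpha$. Suppose that*
$$\kappa=\sqrt{\alpha\log(M+2)\log(e/q_0)}\le1 .$$
*Then the probability that some but not all of the events $\{G_j\ge z(q_j)\}$ occur is at most $C\kappa q_0$.*

*Proof.* Write $z_j=z(q_j)\ge0$ and $z=z_0$, and let $\varphi$ be the normal density. The normal hazard rate at $x\ge0$ lies in $[1/2,1+x]$. Hence
$$|z_j-z|\le4\alpha,\qquad \varphi(z)\le(1+z)q_0 .$$
The Gaussian tail bound also gives $1+z\le C\sqrt{\log(e/q_0)}$.

Write $G_j=\rho_jG_0+\zeta_j$, where $\rho_j\ge1-\alpha$. The Gaussian vector $\zeta$ is independent of $G_0$, and $\operatorname{Var}\zeta_j\le2\alpha$. The $j$-th event is $G_0\ge(z_j-\zeta_j)/\rho_j$. This threshold differs from $z$ by at most
$$\Delta=8\alpha(1+z)+2\max_j|\zeta_j| .$$
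The events can therefore disagree only if $|G_0-z|\le\Delta$. Put $\Delta'=(1+z)\Delta$. Since $\varphi(z+u)\le\varphi(z)e^{z|u|}$, independence gives
$$\mathbb P(|G_0-z|\le\Delta)\le\mathbb E\big[2\Delta\,\varphi(z)e^{z\Delta}\big]\le2q_0\,\mathbb E\big[\Delta'e^{\Delta'}\big].$$

We have $\alpha(1+z)^2\le C\kappa^2\le C\kappa$. By a union bound, $\max_j|\zeta_j|$ has sub-Gaussian norm at most $C\sqrt{\alpha\log(M+2)}$. So $\Delta'$ has sub-Gaussian norm at most $C\kappa\le C$. Cauchy–Schwarz now gives $\mathbb E[\Delta'e^{\Delta'}]\le C\kappa$. □

**Lemma 7.** *Let $B\ge1$, $\gamma\in(0,1/2)$ and $J\ge C_1Bk^2/\gamma^2$, with $C_1$ a large absolute constant. Let $F$ be the distribution function of $\operatorname{Bin}(J,1/2)$.*

*(a) For every integer $j\ge J/2-2\sqrt{BJ}$, we have $F(j+1)\le e^{\gamma/(2k)}F(j)$.*

*(b) There is a map $\sigma$ on $\{0,1\}^J$ which, on a uniform input, takes each value with probability at most $e^{-B}$ and is $k$-stable with probability at least $1-\gamma$.*

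*Proof.* (a) Let $f$ be the binomial mass function. By log-concavity, $f(j+1)/F(j)$ is nonincreasing. It therefore suffices to treat $j=\lceil J/2-2\sqrt{BJ}\rceil$.

Put $u=\lceil\sqrt{J/B}\rceil$. For $j-u<i\le j$ we have $i\ge J/2-3\sqrt{BJ}\ge J/4$, and so
$$\frac{f(i+1)}{f(i)}=\frac{J-i}{i+1}\le1+24\sqrt{B/J}.$$
Each of these $u$ values $f(i)$ is thus at least $e^{-48}f(j+1)$. Hence $f(j+1)/F(j)\le e^{48}\sqrt{B/J}\le\gamma/(2k)$.

(b) Put $\rho=\lfloor J/2-\sqrt{BJ}\rfloor$ and order the cube at random. Let $\sigma(\xi)$ be the first point within Hamming distance $\rho$ of $\xi$. By Hoeffding's inequality, each value has probability at most $F(\rho)\le e^{-2B}$.

If the first point within distance $\rho+k$ of $\xi$ lies within distance $\rho-k$, then $\sigma$ is $k$-stable at $\xi$. By (a), this has probability $F(\rho-k)/F(\rho+k)\ge e^{-\gamma}\ge1-\gamma$. Average over $\xi$ and fix an ordering that does at least as well as the average. □

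**Lemma 8.** *Let $\tau=\tau(P)>0$ and $H\ge2$. Let $A,A'\subseteq\mathcal X^N$ be $P^N$-measurable, with $\mathcal D_k(\mathbb X)\subseteq A'$ for all $\mathbb X\in A$. If $P^N(A)<e^{-H}$, then*
$$P^N(A')\ge(1+\lambda)P^N(A),\qquad \lambda=\tfrac1{12}\min\Big\{1,\ k\sqrt{H/(\tau N)}\Big\}.$$

*Proof.* Assume $P^N(A)>0$. Draw an $N\times M$ array of independent records. Let $\hat A\subseteq\mathbb Z_M^N$ consist of those $t$ with $(X_{1,t_1},\dots,X_{N,t_N})\in A$, and define $\hat A'$ likewise. Their densities have means $P^N(A)$ and $P^N(A')$. Their variances are at most $N/M$, because selections with no common cell are independent.

For large $M$ we can therefore fix an array in which both densities are arbitrarily close to their means, and that of $\hat A$ lies in $(0,e^{-H})$. By the law of large numbers, we may also require that two uniform entries of any one row differ with probability at most $2\tau$.

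Let $D$ be the Hamming ball of radius $k$ about $0$, so that $\hat A+D\subseteq\hat A'$. Let $\kappa$ be the minimum of $|E+D|/|E|$ over nonempty $E\subseteq\hat A$. Since $\kappa\le|\hat A'|/|\hat A|$, it suffices to prove $\log\kappa\ge\lambda$.

A union of two minimizers is a minimizer, because
$$|(E_1\cup E_2)+D|\le|E_1+D|+|E_2+D|-|(E_1\cap E_2)+D| .$$
Let $E$ be the largest minimizer. It is invariant under every Hamming isometry that preserves $\hat A$. In particular, it is invariant under exchanging two positions of a row that hold equal records.

Let $d(t)$ be the Hamming distance from a uniform $t$ to $E$, and reveal the coordinates of $t$ in turn. The increments of the Doob martingale of $d$ are bounded by $1$. Given the past, increment $i$ has oscillation at most $1$ and, by invariance, depends only on the record $X_{i,t_i}$. Its conditional variance is therefore at most $\frac12\cdot2\tau=\tau$.

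Put $\bar d=\mathbb E\,d(t)$ and $g=\log(M^N/|E|)\ge H$. Since $\mathbb P(d=0)=e^{-g}$, Lemma 1 gives $\bar d\le\sqrt{2\tau Ng}+g$. Let
$$j=\lceil2\bar d/k\rceil\le3g+3\sqrt{\tau Ng}/k .$$
By Markov's inequality, $E+jD$ has density at least $1/2$. Lemma 2 gives $\kappa^j\ge e^g/2\ge e^{g/2}$. Hence $\log\kappa\ge g/(2j)\ge\lambda$. □

## B Proof of Main Results

In the first two proofs we assume $nm\delta\le\gamma$ and obtain the conclusions with $C\gamma$ in place of $\gamma$. Running the construction with $\gamma/C$ gives the stated bounds. After the constant in $N$ is enlarged, $\delta\le\gamma/N$ implies the rescaled assumption. Surplus records are ignored.

***Proof of Theorem 1.*** For a large constant $C_1$, take $T$ as in Lemma 5 and
$$m=\Big\lceil \frac{C_1(n+b)k^2L^2}{\gamma^2}\Big\rceil,\quad B=2\log\frac K\gamma,\quad J=\Big\lceil \frac{C_1Bk^2}{\gamma^2}\Big\rceil,\quad \ell=\Big\lceil8n\log\frac J\gamma\Big\rceil,\quad N_0=\Big\lceil \frac{C_1nk^2}{\gamma^2}\Big\rceil .$$
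Then $B=O((n+b)L)$ and $\ell=O(nL)$. The total $2N_0+2J\ell+nm$ is of the stated order. Let $\sigma$ be the map of Lemma 7(b), and write $\tau=\tau(P)$.

*Gaussian scores.* Call a partition of $\Omega$ *admissible* if its unsafe weight is at most $\gamma$. By Lemma 4(a), every choice of records gives an admissible partition. Fix one, and let the scores be independent standard Gaussians. Different labels use disjoint ballots, so their tests are independent. The test (1) passes with probability $q_y^R$.

Fix a label $y$, and consider the statistics in (1) over the sets for which it is eligible. Two of them have covariance
$$\frac{|\Omega_y^R\cap\Omega_y^{R'}|}{\sqrt{|\Omega_y^R||\Omega_y^{R'}|}}\ge1-\alpha$$
by Lemma 4(c), which also bounds the ratios of the $q_y^R$. There are at most $(nm+1)^{2k}$ sets, and $1/(2K)\le q_y^R\le\min\{w_y,1/2\}$. So Lemma 6 applies with
$$\kappa^2\le C\,\frac km\cdot k\log(nm)\cdot(n\log m+b)\le\gamma^2 .$$
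Each label is therefore split with probability at most $C\gamma w_y$. By Lemma 5, the law of $W(\emptyset)$ is within $2\gamma$ of $w$, and the elections disagree with probability at most $C\gamma$.

*Fixing the tables.* The outcome of an election, viewed as a block of the partition or as "no winner", depends only on the partition and the score table. For each admissible partition, consider the event that the elections disagree. Consider also the at most $2^{K+1}$ events that the outcome for $\emptyset$ lies in a given set. Altogether these are at most $K^K2^{K+2}$ events concerning a score table.

Draw an independent Gaussian table for each value $s$ of $\sigma$, and let $a_s$ be the probability of $s$ on a uniform input. Then $\sum_sa_s^2\le e^{-B}=\gamma^2/K^2$. For one event, Hoeffding's inequality shows that its $a_s$-weighted frequency differs from its probability by more than $\gamma$ with probability at most $2e^{-2K^2}$. Since $K^K2^{K+3}e^{-2K^2}<1$, some choice of tables is accurate to within $\gamma$ for all the events. Fix this choice.

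Now let $\xi$ be uniform. For every choice of records on the machines, the law of $W(\emptyset)$ is within $3\gamma$ of $w$, and the elections agree with probability $1-C\gamma$.

*The voting branch.* Suppose $\tau\ge1/(8n)$. Every group has an unequal pair, except with probability $J(1-\tau)^\ell\le\gamma$. Given this event, $\xi$ is uniform by symmetry. It is also independent of the machines. So with probability $1-C\gamma$, the map $\sigma$ is $k$-stable at $\xi$ and all $W(R)$ have a common value $y$. Step 5 then returns $y$.

On this event, replace any $k$ records. At most $k$ bits of $\xi$ change, so the same table is used. Let $R$ be the set of altered cells. For each $R'\in\mathcal R$ containing $R$, the winner $W(R')$ is unchanged and equals $y$. Thus step 5 still returns $y$.

Every ballot reads $n$ independent records, so $\mathbb E\,w$ is the output law of $\mathcal M$. Hence steps 3–5 are $(k,C\gamma)$-weakly private, and their output law is within $C\gamma$ of that of $\mathcal M$.

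*The constant branch.* Suppose $\tau\le1/(2n)$. Since $1-\tau=\sum_xP(\{x\})^2$, there is an atom $a^*$ of mass at least $1-1/(2n)\ge3/4$. By Chebyshev's inequality, it fills more than $N_0+k$ of the first $2N_0$ records with probability $1-C\gamma$. On this event $a=a^*$, even after any $k$ replacements.

Moreover, the sample $(a^*,\dots,a^*)$ of size $n$ has probability at least $1/2$. Under the hypothesis of (c), $\mathcal A_0$ must answer it correctly whenever $P\in\mathcal P$.

*Choosing the branch.* The number of unequal pairs in step 2 is $V\sim\operatorname{Bin}(N_0,\tau)$. Replacing $k$ records changes it by at most $k$. The threshold is $v=N_0/(4n)\ge C_1k^2/(4\gamma^2)$. There are three cases.

- If $\tau\le1/(8n)$, then $\mathbb EV\le v/2$. Chebyshev's inequality gives $V<v-k$, except with probability $C/v$.
- If $\tau\ge1/(2n)$, then $\mathbb EV\ge2v$. Likewise $V>v+k$, except with probability $C/v$.
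- Otherwise $\operatorname{Var}V\ge cv$. Each binomial point probability is then at most $C/\sqrt v$, so $\mathbb P(|V-v|\le k)\le C\gamma$.

In every case, with probability $1-C\gamma$ the choice of branch is $k$-stable and $\tau$ lies in the range analyzed for that branch. This proves (a) and (c). The second case gives (b). □

***Proof of Theorem 2.*** Take $m=\lceil64k/\gamma\rceil$, so that $\alpha\le\gamma/4$. Take $B=\log(2K)$, $J=\lceil C_1Bk^2/\gamma^2\rceil$, and $T$ as in Lemma 5. Use $nm$ records for the machines and $3J$ records to form $J$ independent pivots. The total is of the stated order.

The binary digits of a pivot form an infinite sequence of fair bits. Allocate disjoint digits so that each pair (label, round) receives one bit from every pivot, and a further uniform variable $U\in[0,1]$ from the first pivot. Let $Y$ be the sum of its $J$ bits. With $F$ as in Lemma 7, replace (1) by the test
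$$F(Y-1)+U\{F(Y)-F(Y-1)\}\le q_y^R ,$$
and finish with step 5 of Algorithm 1. The left side is uniform on $[0,1]$ and independent across labels and rounds. After any $k$ replacements, it lies in $[F(Y-k-1),F(Y+k)]$.

Now call a label split if it can be made both to pass and to fail, by choosing a set $R$ for which it is eligible and altering at most $k$ pivots. Let $q_-$ and $q_+$ be the smallest and largest values of $q_y^R$ over these sets. Then
$$e^{-B}\le q_-\le w_y,\qquad q_+\le e^{2\alpha}q_- .$$
Let $j_-$ be the largest integer with $F(j_-)\le q_-$, and let $j_+$ be the smallest with $F(j_+)>q_+$. A split requires $j_--k<Y\le j_++k$.

Since $F(j_-+1)>e^{-B}$, Hoeffding's inequality gives $j_-+1\ge J/2-\sqrt{BJ/2}$. Hence $j_--k\ge J/2-2\sqrt{BJ}$. Applying Lemma 7(a) $k+1$ times at each end, we obtain
$$F(j_++k)-F(j_--k)\le e^{\gamma}q_+-e^{-\gamma}q_-\le C\gamma w_y .$$

The proof of Lemma 5 applies unchanged to this notion of a split. So with probability $1-C\gamma$, the winner is the same for every $R\in\mathcal R$ and every alteration of $k$ pivots. As in the voting branch above, step 5 is then $k$-stable and returns $W(\emptyset)$. Lemma 5(a), averaged over the records, gives the claim on output laws. □

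***Proof of Proposition 1.*** If $\tau(P)=0$, the sample is almost surely constant and the claim is immediate. Otherwise put $\nu_y=\mathbb P\{Q(\mathbb X)=y\}$. For $y\notin\Lambda$, apply Lemma 8 with $A$ the set of $k$-stable datasets with output $y$, and $A'=Q^{-1}(y)$. The assumptions give $\lambda\ge2\gamma/\eta$. Hence
$$\frac{2\gamma}{\eta}\sum_{y\notin\Lambda}\nu_y^\circ\le\sum_y(\nu_y-\nu_y^\circ)\le\gamma .$$
It follows that $\sum_{y\in\Lambda}\nu_y^\circ\ge1-\gamma-\eta/2\ge1-\eta$. □

***Proof of Theorem 3.*** Assuming $24\gamma\le\eta$, we construct an $(\epsilon,5\delta)$-DP algorithm whose output law is within $5\eta$ of that of $Q$. Applying this with $\eta/5$ and $\delta/5$ proves the theorem. Put
$$H=\max\Big\{2,\frac{576\gamma^2N}{\eta^2k^2}\Big\},\quad\theta=\eta e^{-H},\quad \rho=\Big\lceil\frac2\epsilon\log\frac1\delta\Big\rceil,\quad s=2\rho+1,\quad m=\Big\lceil\frac s\eta\Big\rceil .$$

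*Construction.* Form the ballots of Section 2.1 on $m$ machines with $N$ records each, using $Q$ in place of $\mathcal M$ and no coins. For $|R|\le s$, put $u_y^R=(w_y^R-\theta)_+$. Draw independent standard exponential variables $E_y$. Let $W(R)$ minimize $E_y/u_y^R$ over labels with $u_y^R>0$, and set $W(R)=\perp$ if there are none.

Call a set $R$ with $|R|\le s$ *firm* if $W(R')=W(R)$ for all $R'\supseteq R$ with $|R'|\le s$. Let $d\le s$ be the least size of a firm set. If $d\le\rho$, output the winner for a smallest firm set with probability
$$\phi(d)=\big(1+e^{\epsilon(d-\rho/2)}\big)^{-1}.$$
In all other cases output $\perp$.

*Privacy.* Fix the $E_y$, and consider two datasets that differ in one cell $x$. If $R$ is firm for one and $|R|<s$, then $R\cup\{x\}$ is firm for the other. So their values $d,d'$ differ by at most one.

If $d,d'\le\rho$, the union of the two firm sets and $\{x\}$ has size at most $s$. Both proposed outputs equal the winner for this union. Also, $\phi$ and $1-\phi$ change by a factor of at most $e^\epsilon$. If instead one of $d,d'$ exceeds $\rho$, both runs abstain with probability at least $1-\phi(\rho)\ge1-\delta$. Averaging over the $E_y$ shows that the algorithm is $(\epsilon,\delta)$-DP.

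*Accuracy.* Let $w_y^\circ$ be the fraction of all ballots that vote for $y$ and read a dataset at which $Q$ is $k$-stable. Consider those among them that read the cell $(i,j)$. Varying $t_i$ turns each into $m$ ballots for $y$, and these families are disjoint. So they have weight at most $w_y/m$. Consequently
$$\underline u_y:=\min_{|R|\le s}u_y^R\ \ge\ w_y^\circ-\eta w_y-\theta .$$

Suppose $\underline u_y>0$. Weights only decrease under deletion, so $y$ wins for every $R$ if $E_y/\underline u_y<E_{y'}/u_{y'}^\emptyset$ for all $y'\ne y$. This has probability
$$\frac{\underline u_y}{\underline u_y+\sum_{y'\ne y}u_{y'}^\emptyset}\ge\underline u_y .$$
On this event $d=0$, and $y$ is released with probability at least $1-\delta$.

Averaging over the records, the algorithm outputs $y$ with probability at least $(1-\delta)(\nu_y^\circ-\eta\nu_y-\theta)$. This number is also at most $\nu_y$. Sum over the set $\Lambda$ of Proposition 1, which has at most $e^H$ elements. The two output laws have common mass at least $(1-\delta)(1-3\eta)$, so they are within $4\eta$.

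*Coins.* On any dataset, a released label has $w_y>\theta$, so there are at most $1/\theta$ such labels. Let $b=\lceil\log_2(1/(\theta\delta))\rceil$. Round their output probabilities down to multiples of $2^{-b}$ and give the remainder to $\perp$. This moves every output law by at most $\delta$. The result is $(\epsilon,5\delta)$-DP and can be sampled with $b=O(H+\log(1/\delta))$ coins. □

***Proof of Corollary 1.*** Let $N=N^*(\beta)$ and $S=\lceil C_\gamma N\log(2N)\rceil$. Apply Theorem 3 with $k=\epsilon=1$, $\eta=120\gamma$ and $\delta=S^{-3}$. For large $C_\gamma$, the resulting algorithm uses at most $S$ records and $S$ coins. The original deterministic algorithm meets the second requirement for $S^*$.

The other two bounds are Theorems 1 and 2 with $n=b=S=S^*(\beta)$ and $k=1$. Their condition $S^{-3}\le\gamma/N$ holds because $S\ge S_0$. □

***Proof of Corollary 2.*** We use the stability test of Dwork & Lei (2009) and Thakurta & Smith (2013). Let $d$ be the largest $j\le k$ such that $\hat Q$ is $j$-stable at $\mathbb X$. Release $\hat Q(\mathbb X)$ with probability $(1+e^{-\epsilon'(d-k/2)})^{-1}$.

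Between adjacent datasets, $d$ changes by at most one. If $\hat Q$ agrees on them, the output probabilities are within a factor $e^{\epsilon'}$. If it does not, both have $d=0$ and release with probability at most $\delta'$. This proves privacy. Finally, $d=k$ with probability at least $1-\gamma$, and the algorithm then abstains with probability at most $\delta'$. □

***Proof of Theorem 4.*** (a) Choose a coordinate $l$ uniformly and put $Y=\sum_i\operatorname{sgn}(X_{i,l})$. Report $(l,+1)$ with probability $1/2+Y/1024$, clipped to $[1/256,255/256]$. Otherwise report $(l,-1)$. This uses $\log_2p+10$ coins. One replacement changes each probability by at most $1/512$, hence by a factor of at most $3/2$. So the algorithm is $(1,0)$-DP.

If $|\mu_l|\ge1$, then $Y\operatorname{sgn}\mu_l$ has mean at least $n\pi/2$ and variance at most $n\pi$. For large $C$, it exceeds $512$ with probability at least $0.999$. The error is at most $0.01+0.001+1/256<1/50$.

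For a deterministic algorithm, double $n$. With probability at least $0.9$, the first half contains two non-missing records. The difference of the first coordinates of the first two such records is $\mathcal N(0,2)$. Transform it into a uniform variable, and use its digits as coins on the second half.

(b) Here $\tau(P)\le2\pi$. Apply Proposition 1 with $\eta=1/4$ and $H=\max\{2,C\gamma^2\pi N/k^2\}$. The labels of probability at least $e^{-H}$ have total probability at least $3/4$. Since the error is at most $1/2$, for every admissible $\boldsymbol\mu$ one of them is correct.

We now use a covering argument of the kind developed for list replicability by Chase et al. (2024) and Blondal et al. (2025). Put $d=\lfloor p/100\rfloor$. For $u\in\mathbb S^d$, define
$$\mu_l(u)=M\sum_{j=0}^du_j\,l^j,\qquad 1\le l\le p .$$
A nonzero polynomial of degree at most $d$ has at most $d$ roots. So the $(d+1)$-th smallest of the numbers $|\mu_l(u)|$ is a positive continuous function of $u$. By compactness it is at least $1$ everywhere once $M$ is large. Thus every $\boldsymbol\mu(u)$ is admissible.

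For $s\in\{-1,1\}$, let
$$U_{l,s}=\Big\{u:\ s\,\mu_l(u)>0,\ \ \mathbb P_{\boldsymbol\mu(u)}\{Q(\mathbb X)=(l,s)\}>e^{-H}/2\Big\}.$$
These sets are open, because the law of the sample is continuous in $u$ in total variation. They cover the sphere by the first paragraph. None contains an antipodal pair, since $\boldsymbol\mu(-u)=-\boldsymbol\mu(u)$.

Probabilities sum to one, so each point lies in fewer than $2e^H$ of the sets. Lemma 3 therefore gives $2e^H\ge(d+1)/2\ge p/200$. For $p\ge2^{18}$, this implies $H\ge\frac12\log p>2$. Hence $C\gamma^2\pi N/k^2\ge\frac12\log p$, which is the claim. □
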